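# The approximation threshold of stochastic service provision with general linear recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider installs services subject to a fixed number of capacity constraints, observes which scenario from a given list has occurred, and then solves a linear program to earn as much as possible from the installed services. Dye, Stougie and Tomasgard showed, for a single resource, that uncertainty makes this problem harder than its deterministic counterpart. We determine the best possible approximation ratio for general second-stage linear programs in which the installed services contribute nonnegative random vectors to the right-hand side. Resources that only installation consumes are allowed.

The answer is the correlation gap $\Gamma$ of the second stage. Every ratio below $\Gamma$ is NP-hard to attain, even if the first stage only limits the number of services. If the deterministic problem has a polynomial approximation scheme, as it does for every fixed second-stage program, a randomized algorithm attains every ratio above $\Gamma$. For fixed programs that admit unit demands we characterize when $\Gamma$ is one, finite or infinite. For service provision with a large fixed number $d$ of resources the threshold is $(1+o(1))\ln d/\ln\ln d$.

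**Keywords:** service-provision; two-stage stochastic programming; fixed recourse; correlation gap; hardness of approximation; worst-case analysis

## 1 Introduction

In a service-provision problem a set of services has to be selected before the demand for them is known. Installing a service takes up resources. When demand is revealed, the remaining resources are spent on the most profitable requests for the installed services. The aim is to maximize expected profit over a given list of scenarios.

Dye, Stougie and Tomasgard [8] gave one of the earliest worst-case analyses in stochastic programming for the single resource version, SSRP. The deterministic problem has a fully polynomial approximation scheme, and they proved that the stochastic one is strongly NP-hard. For $n$ services and $K$ scenarios they obtained the performance ratio $\min\{K+1,n\}$, and the ratio $5+2\sqrt3$ when all services can be installed together.

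Their work raises a general question. If a deterministic problem can be approximated arbitrarily well, exactly how much is lost by making it stochastic? Their application already goes beyond SSRP: computers have several kinds of capacity, and the services sold are assembled from subservices. Either feature can destroy submodularity of the profit.

We answer the question for maximization problems with a binary first stage, a fixed number of knapsack constraints, and a linear second stage to whose right-hand side the services contribute nonnegative vectors. To each class of second stages we attach its *correlation gap* $\Gamma$. This is the largest factor lost when a random set of services is replaced by an independent one with the same marginals. We prove the following.

- For every class, each ratio below $\Gamma$ is NP-hard to attain (Theorem 1). The reduction uses a resource that is consumed only by installation.
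- A ratio $\alpha$ for the deterministic problem gives a randomized ratio $(1+\epsilon)\alpha\Gamma$ for the stochastic one (Theorem 4).

Thus $\Gamma$ is the exact threshold whenever the deterministic problem has an approximation scheme. This covers every fixed second-stage program. If such a program admits unit demands, a constant ratio is possible precisely when no minimal profitable set of rows contains two demand rows (Theorem 5). It also covers service provision with $d$ resources, where the threshold is asymptotic to $\ln d/\ln\ln d$ (Theorem 6).

The closest earlier results concern submodular objectives. The correlation gap was named by Agrawal, Ding, Saberi and Ye [1], and is at most $e/(e-1)$ for nonnegative monotone submodular functions [1, 4]. Feige [9] proved that this is the threshold for maximum coverage. Dudycz et al. [7] and Barman, Fawzi and Fermé [3] found the threshold when each scenario pays a sublinear concave function of a single count. Husić et al. [12] showed that the correlation gap is an attainable ratio for sums of monotone $M^\natural$-concave functions. Dobzinski and Vondrák [6] turned symmetry gaps into computational hardness for submodular functions.

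Raghavendra's theorem on constraint satisfaction [17] has a form similar to ours and is based on unique games. Ghoshal and Lee [10] proved a dichotomy resembling Theorem 5 for biased constraint satisfaction, under the small set expansion hypothesis. Our lower bound is an NP-hardness result, and needs neither submodularity nor sublinear growth.

Section 2 states the model. Section 3 proves the lower bound. It also gives the fully polynomial scheme for a fixed number of scenarios that was asked for in [8]. Section 4 presents the matching algorithm, and Section 5 evaluates the threshold.

## 2 A mathematical formulation

A *recourse structure* consists of rational data $q,A,W$ of arbitrary signs, and a set $\mathcal C$ of nonnegative rational *demand vectors* with $0\in\mathcal C$. Its second-stage program is

$$
v(c,D)=\max\{q^\top x:\ Ax\le c,\ Wx\le D,\ x\ge0\},\qquad c\ge0,\ D\ge0. \tag{1}
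$$

The rows of $A$ are the *resources* and those of $W$ the *demand rows*.

**Assumption 1** $v(0,0)=0$.

This only excludes unbounded programs. By duality, $v$ is the minimum of finitely many linear functions with nonnegative coefficients. Hence it is nonnegative, nondecreasing, concave, positively homogeneous and Lipschitz.

A resource whose row is zero is a *storage resource*. Throughout, $\mathcal V$ is a class of recourse structures, and storage resources may be added freely to its members.

An instance of the problem $\mathrm{SP}(\mathcal V)$ has a capacity vector $s\ge0$ and $n$ services with installation requirement vectors $r_j\ge0$. Scenario $k=1,\dots,K$ has a probability $p_k$, a structure from $\mathcal V$ with value function $v_k$, and for each service a demand vector $\delta_{jk}$ of that structure. All data are rational. Writing $r(S)=\sum_{j\in S}r_j$, and likewise for other sums, the problem is

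$$
\max\ \pi(S)=\sum_{k=1}^K p_k\,v_k\big(s-r(S),\,\delta_k(S)\big)\qquad\text{s.t. } r(S)\le s. \tag{2}
$$

Let $S^*$ be an optimal set and $\pi^{\rm OPT}$ its value. An algorithm has *ratio* $\rho$ if it runs in polynomial time and returns a feasible set of expected value at least $\pi^{\rm OPT}/\rho$.

**Assumption 2** The number $m$ of resources used by installation is bounded by a constant.

The main example is the class $\mathcal P_d$ of *packing structures*. Here $q\ge0$, $A\ge0$ has at most $d$ nonzero rows, $W$ is the identity, and $\mathcal C$ consists of the nonnegative multiples of the unit vectors $e_i$. In the *$d$-resource service-provision problem* there are $d$ resources in all, every scenario has the same packing structure, and $\delta_{jk}$ is a multiple of $e_j$. Only the size of each demand is then random. SSRP is the case $d=1$.

The *deterministic problem* of $\mathcal V$ is the case of one scenario in which installation uses just one storage resource. That is, it asks to maximize $v(c,\delta(S))$ under one knapsack constraint.

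A *pattern* consists of a structure in $\mathcal V$, a rational $c\ge0$, vectors $t_1,\dots,t_L\in\mathcal C$ with repetitions allowed, and a random vector $X\in\{0,1\}^L$. Put

$$
g(Z)=v\Big(c,\sum_{a=1}^L Z_at_a\Big),\qquad \mu_a=E[X_a].
$$

Let $\tilde X\in\{0,1\}^L$ have independent coordinates with means $\mu_a$. The *correlation gap* $\Gamma=\Gamma(\mathcal V)$ is the smallest number $\Gamma\ge1$ such that

$$
E[g(X)]\le\Gamma\,E[g(\tilde X)]\quad\text{for every pattern}, \tag{3}
$$

and is infinite if there is no such number.

Our algorithms begin by reserving capacity for installation. For $0\le b\le s$ put

$$
f_k(S)=v_k(s-b,\delta_k(S)),\qquad f(S)=\sum_kp_kf_k(S).
$$

These functions are nondecreasing, and $r(S)\le b$ implies $\pi(S)\ge f(S)$.

**Lemma 1** *In time polynomial in the input size and $1/\epsilon$ one can list vectors $0\le b\le s$, one of which satisfies $r(S^*)\le b$ and $f(S^*)\ge(1-\epsilon)\pi^{\rm OPT}$.*

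**Proof** Set $b_i=0$ on the resources that installation does not use. Let $\Delta$ be a common denominator of the capacities and requirements, so that a positive residual capacity is at least $1/\Delta$. On each of the other $m$ resources, let $s_i-b_i$ range over $0$ and the numbers $s_i(1-\epsilon)^h\ge(1-\epsilon)/\Delta$, $h=0,1,\dots$. One choice gives

$$
(1-\epsilon)(s-r(S^*))\le s-b\le s-r(S^*).
$$

Now use monotonicity and homogeneity of the $v_k$. $\square$

## 3 Computational complexity

We show that any pattern can be hidden in an instance. The instance either has a solution that reproduces $X$, or has none that is noticeably better than $\tilde X$.

The reduction is from *label cover*. An instance is a biregular bipartite graph with sides $U,U'$, where $|U|\ge2$, and a map $\psi_{uw}:\Sigma\to\Lambda$ for each edge $uw$. A labeling assigns elements of $\Sigma$ to $U$ and elements of $\Lambda$ to $U'$. It satisfies $uw$ if $\psi_{uw}$ maps the label of $u$ to that of $w$. For every $\eta>0$ there are finite alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from those where none satisfies more than a fraction $\eta$ [2, 18]; see also [9].

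Attaching a random gadget to each label goes back to Feige [9]. A further difficulty here is that complementary services reward a solution that concentrates its budget on a small part of the graph. We prevent this by grouping vertices into blocks, a device related to the fortification of Moshkovitz [15].

**Proposition 1** *Fix a nondecreasing, concave, Lipschitz function $g:\mathbb R_+^L\to\mathbb R_+$, a random $X\in\{0,1\}^L$ with rational probabilities, and $\epsilon>0$ with $E[g(X)]>E[g(\tilde X)]+2\epsilon$. The input is a set $J$, an integer $N$, and a list of scenarios with probabilities, each specifying disjoint sets $J_1,\dots,J_L\subseteq J$. Put*

$$
F(S_1,\dots,S_L)=E\big[g(|S_1\cap J_1|,\dots,|S_L\cap J_L|)\big].
$$

*It is NP-hard to distinguish between the following cases.*

1. *Some set $S$ of size $N$ has $F(S,\dots,S)\ge E[g(X)]-\epsilon$.*
2. *All sets $S_1,\dots,S_L$ of size at most $N$ have $F(S_1,\dots,S_L)\le E[g(\tilde X)]+\epsilon$.*

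**Proof** The integers $T,M,H$ and the number $\eta$ are constants, chosen at the end. A *block* is a tuple $B\in U^H$. Let $J=U^H\times\Sigma^H$ and $N=|U|^H$, so an element $(B,\sigma)$ is a block with labels for its positions.

A *probe* at $w\in U'$ consists of a uniform neighbor $u$ of $w$, a uniform position $h\in\{1,\dots,H\}$, and a uniform block $B$ with $B_h=u$. From an element $(B,\sigma)$ of its block the probe *reads* the label $\psi_{uw}(\sigma_h)$.

To draw a scenario, take a uniform $w\in U'$, $L$ independent probes at $w$, and independent copies $X^\lambda$ of $X$ for $\lambda\in\Lambda$. Let $J_a$ consist of the elements from which probe $a$ reads a label $\lambda$ with $X^\lambda_a=1$. If two probes have the same block, make all $J_a$ empty instead. This happens with probability at most $L^22^{-H}$. The sets $J_a$ are disjoint, and all scenarios can be listed in polynomial time.

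Suppose a labeling satisfies all edges. Let $S$ contain each block with the labels that this labeling gives it. Every probe then reads from $S$ only the label $\lambda$ of $w$. Unless the sets were emptied, $(|S\cap J_a|)_a=X^\lambda$. Hence

$$
F(S,\dots,S)\ge E[g(X)]-L^22^{-H}g(1,\dots,1),
$$

which gives case 1 for large $H$.

Suppose now that no labeling satisfies more than a fraction $\eta$ of the edges, and let $|S_a|\le N$ for all $a$. We ignore the emptying rule, which can only increase $F$. Let $n_a$ be the number of elements of $S_a$ in the block of probe $a$, and put $Z_a=|S_a\cap J_a|$. By biregularity this block is uniform on $U^H$. Thus

$$
E[n_a]\le1,\qquad Z_a\le n_a,\qquad E[Z_a\mid w,\text{probes}]=\mu_an_a. \tag{4}
$$

Every function $\chi$ of the block of a probe satisfies

$$
\operatorname{Var}\big(E[\chi(B)\mid w]\big)\le\operatorname{Var}(\chi(B))/H. \tag{5}
$$

To see this, put $\chi_h(u)=E[\chi(B)\mid B_h=u]-E[\chi(B)]$ for uniform $B$. The variables $\chi_h(B_h)$ are projections of $\chi-E[\chi]$ on mutually orthogonal subspaces, so $\sum_hE[\chi_h^2]\le\operatorname{Var}(\chi)$. Also $E[\chi\mid w]-E[\chi]=E[\chi_h(u)\mid w]$, where $u$ and $h$ are those of the probe. Jensen's inequality gives (5).

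*Step 1: reduction to a bounded function.* Let $\theta_a=\lim_{t\to\infty}g(te_a)/t\ge0$ and $g_0(Z)=g(Z)-\theta^\top Z$. Since $g$ is Lipschitz, each concave function $t\mapsto g(Z+te_a)$ has limiting slope $\theta_a$. Its slope is therefore at least $\theta_a$ everywhere. So $g_0$ is nondecreasing, nonnegative and concave.

Let $C$ be a Lipschitz constant of $g_0$ in the 1-norm. As $g_0(te_a)=o(t)$, there is a constant $C_0$ with $g_0(te_a)\le C_0+\epsilon t/(2L)$ for all $a$ and $t$. Comparing $Z$ with the vector that keeps only its largest coordinate gives

$$
g_0(Z)\le C_0+\frac{\epsilon}{2L}\sum_aZ_a+C\sum_{a<b}\min\{Z_a,Z_b\}.
$$

Put $\Theta=C_0+CL^2T$ and $g_1=\min\{g_0,\Theta\}$. Then

$$
g(Z)\le\theta^\top Z+g_1(Z)+\frac{\epsilon}{2L}\sum_aZ_a+C\sum_{a<b}\big(\min\{n_a,n_b\}-T\big)^+. \tag{6}
$$

Let $\beta_{at}=\Pr(n_a\ge t)$ for integers $t\ge1$. By (4), $\sum_t\beta_{at}\le1$ and $\beta_{at}\le1/t$. The probes are independent given $w$, so (5) and the Cauchy–Schwarz inequality give

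$$
\Pr(n_a\ge t,\ n_b\ge t)\le\beta_{at}\beta_{bt}+\sqrt{\beta_{at}\beta_{bt}}/H\qquad(a\ne b).
$$

Summing over $t>T$ yields

$$
E\big[(\min\{n_a,n_b\}-T)^+\big]\le1/T+1/H. \tag{7}
$$

*Step 2: making the coordinates independent.* Define $n'_a,Z'_a$ to equal $n_a,Z_a$ if $n_a\le M$, and zero otherwise. Then $\Pr(Z'\ne Z)\le L/M$. Let $\Lambda_a$ be the set of labels that probe $a$ reads from $S_a$ if $n_a\le M$, and empty otherwise. We claim that

$$
\Pr(\Lambda_a\cap\Lambda_b\ne\emptyset)\le M^2\eta\qquad(a\ne b). \tag{8}
$$

Label the vertices independently as follows. Vertex $u\in U$ draws a position $h$, a block $B$ with $B_h=u$, and an element $(B,\sigma)$ of $S_a$, all uniformly, and takes the label $\sigma_h$. Vertex $w\in U'$ draws a probe and takes the label read from a uniform element of $S_b$ in its block. A vertex that finds no element takes any label.

For a uniform edge $uw$, these draws form two independent probes at a uniform $w$. If their label sets meet, the edge is satisfied with probability at least $1/M^2$. This proves (8).

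Define $Z''$ like $Z'$, but give each probe its own independent family $(X^\lambda)_\lambda$. Given probes for which the $\Lambda_a$ are pairwise disjoint, $Z'$ and $Z''$ have the same distribution. Since $0\le g_1\le\Theta$,

$$
E[g_1(Z)]\le E[g_1(Z'')]+\Theta\,(L/M+L^2M^2\eta). \tag{9}
$$

*Step 3: comparison with $\tilde X$.* Given $w$, the $Z''_a$ are independent nonnegative integers with means $\mu_a\nu_a$, where $\nu_a=E[n'_a\mid w]$. We have $E[\nu_a]\le1$ and $E[(n'_a)^2]\le M$. So (5) gives $E[(\nu_a-1)^+]\le\sqrt{M/H}$.

Whenever $\nu_a>1$, reset $Z''_a$ to zero independently with probability $1-1/\nu_a\le\nu_a-1$. This changes $Z''$ with probability at most $L\sqrt{M/H}$. Afterwards the coordinates are still independent given $w$, and have means at most $\mu_a$.

A nondecreasing concave function $\varphi$ satisfies $\varphi(t)\le\varphi(0)+t(\varphi(1)-\varphi(0))$ at every integer $t\ge0$. Hence replacing one coordinate by an independent copy of $\tilde X_a$ cannot decrease the conditional expectation of $g_1$. Replacing them one at a time gives

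$$
E[g_1(Z'')]\le E[g_1(\tilde X)]+\Theta L\sqrt{M/H}. \tag{10}
$$

Finally, $E[Z_a]\le\mu_a$ by (4), and $\theta^\top\mu+E[g_1(\tilde X)]\le E[g(\tilde X)]$. Combining (6), (7), (9) and (10),

$$
F\le E[g(\tilde X)]+\frac\epsilon2+CL^2\Big(\frac1T+\frac1H\Big)+\Theta\Big(\frac LM+L^2M^2\eta+L\sqrt{\frac MH}\Big).
$$

Choose $T$ large, which fixes $\Theta$. Then choose $M$ large, and then $H$ large and $\eta$ small. This gives case 2. $\square$

**Theorem 1** *For every class $\mathcal V$ and every $1\le\rho<\Gamma(\mathcal V)$, approximating $\mathrm{SP}(\mathcal V)$ within $\rho$ is NP-hard. This holds with one fixed structure in all scenarios, and under either of the following restrictions.*

*(a) The only first-stage constraint is a bound on the number of services.*

*(b) The demand of each service is either zero or a vector that does not depend on the scenario. Installation uses only storage resources, whose number depends on $\mathcal V$ and $\rho$.*

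**Proof** Take a pattern with $E[g(X)]>\rho E[g(\tilde X)]$. By continuity its probabilities may be assumed rational. Apply Proposition 1 with an $\epsilon$ for which $E[g(X)]-\epsilon>\rho\,(E[g(\tilde X)]+\epsilon)$. The resources of the pattern get the capacities $c$ and are not used by installation.

For (a), the services are the elements of $J$. Service $j$ has demand $t_a$ if $j\in J_a$, and zero if it lies in no $J_a$. One storage resource admits $N$ services. Then $\pi(S)=F(S,\dots,S)$.

For (b), the services are the pairs $(j,a)$. Such a service has demand $t_a$ if $j\in J_a$, and zero otherwise. There are $L$ storage resources, and resource $a$ admits $N$ services of the form $(j,a)$. The objective is then $F(S_1,\dots,S_L)$.

In both cases the ratio $\rho$ separates the two cases of the proposition. $\square$

By repetition, a randomized ratio below $\Gamma$ would imply NP = RP. Proposition 1 also removes the assumption $\varphi(t)=o(t)$ from the hardness theorem for concave coverage in [3]. For this, take $g(Z)=\varphi(\sum_aZ_a)$, let $X$ be uniform among the vectors with a given number of ones, and let $L$ grow.

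The hardness requires many scenarios. The next result uses the standard method of trimming a dynamic program [20].

**Theorem 2** *Let $\mathcal V$ be one fixed structure, or $\mathcal P_d$ for fixed $d$. If $K$ is fixed and installation uses one resource, $\mathrm{SP}(\mathcal V)$ has a fully polynomial approximation scheme. In particular, so do the deterministic problem of $\mathcal V$ and SSRP with a fixed number of scenarios.*

**Proof** By Lemma 1 it suffices to maximize $f$ under one knapsack constraint. Each service will have polynomially many options. An option has a cost, which is the installation requirement, and a nonnegative vector of fixed dimension. Not installing the service has cost and vector zero.

Process the services in order, adding up costs and vectors. Call two partial selections similar if each coordinate is zero in both, or lies for both in the same interval $[(1+\epsilon/n)^h,(1+\epsilon/n)^{h+1})$, $h\in\mathbb Z$. After each service keep a cheapest selection from each similarity class. The number of classes is polynomial in the input size and $1/\epsilon$. By induction, every complete selection is matched by a retained one of no greater cost, with all coordinates within a factor $(1+\epsilon/n)^n\le e^\epsilon$. We return the best feasible retained set.

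For a fixed structure, installing $j$ has the vector $(\delta_{jk})_k$. By monotonicity and homogeneity, the set matching $S^*$ has value at least $e^{-\epsilon}f(S^*)$.

For $\mathcal P_d$, give each service its own second-stage variable $x_{jk}$. Let $u_{jk}$ be its largest feasible value when $j$ is served alone. An option installs $j$ and sets each $x_{jk}$ to a multiple of $\epsilon u_{jk}/n$ in $[0,u_{jk}]$. Its vector lists the $Kd$ resource consumptions and the expected profit.

Rounding down the optimal second stages of $S^*$ loses at most $\sum_{j\in S^*}\epsilon f(\{j\})/n\le\epsilon f(S^*)$. The matching retained selection becomes feasible after dividing $x$ by $e^\epsilon$. Its value is then at least $e^{-2\epsilon}(1-\epsilon)f(S^*)$. $\square$

## 4 The LP bound and an optimal algorithm

In this section $\Gamma$ is finite, and the deterministic problem has a deterministic algorithm with constant ratio $\alpha$. Fix $0<\epsilon<1/5$ and an integer $P\ge m\alpha\Gamma/\epsilon^3$.

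### 4.1 The LP bound

Sets with fewer than $P$ services can be enumerated, so suppose $|S^*|\ge P$. Take $b$ from Lemma 1. As is usual under knapsack constraints [14], we guess the largest items. Without submodularity, dropping one of them may be expensive, so we pay their excess size in advance.

For each resource $i$ used by installation, guess the set $G_i$ of the $P$ services in $S^*$ with the largest $r_{ij}$. Let $\tau_i$ be the smallest of these requirements. Discard all services $j\notin G_i$ with $r_{ij}>\tau_i$, and replace constraint $i$ by

$$
\sum_{j\in S}\min\{r_{ij},\tau_i\}\le b_i-\sum_{j\in G_i}(r_{ij}-\tau_i). \tag{11}
$$

For the remaining services, (11) implies $r_i(S)\le b_i$. Under the correct guess no member of $S^*$ is discarded, $S^*$ satisfies (11), and the right-hand side is at least $P\tau_i$. Guesses without this last property are skipped.

Constraints with $\tau_i=0$ are void. Scale the others to the form $\bar r_i(S)\le1$, so that $\bar r_{ij}\le1/P$. With $S$ ranging over all sets of remaining services, consider

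$$
\begin{aligned}
\pi^{\rm LP}=\max\ &\sum_kp_k\sum_Sf_k(S)\,\xi_{kS}\\
\text{s.t. }&\sum_S\xi_{kS}\le1&&\text{for all }k,\\
&\sum_{S\ni j}\xi_{kS}\le z_j&&\text{for all }j,k,\\
&\sum_j\bar r_{ij}z_j\le1&&\text{for all }i,\\
&\xi,z\ge0.
\end{aligned} \tag{12}
$$

We may always take $z_j\le1$. Putting weight on a single set $S$ in all scenarios shows that

$$
f(S)\le\pi^{\rm LP}\max\{1,\max_i\bar r_i(S)\}. \tag{13}
$$

In particular, $\pi^{\rm LP}\ge(1-\epsilon)\pi^{\rm OPT}$ for the correct guesses. We solve (12) by approximate separation in the dual, following Carr and Vempala [5].

**Theorem 3** *A solution of (12) with value at least $\pi^{\rm LP}/((1+\epsilon)^2\alpha)$ can be found in polynomial time.*

**Proof** The dual minimizes $\sum_ku_k+\sum_i\gamma_i$ over $u,y,\gamma\ge0$, subject to $\sum_ky_{jk}\le\sum_i\bar r_{ij}\gamma_i$ for all $j$ and

$$
u_k+y_k(S)\ge p_kf_k(S)\quad\text{for all }k,S. \tag{14}
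$$

Add the constraint that the objective is at most $\omega$.

Given a point, first check all constraints other than (14). Then, for each $k$, run the deterministic algorithm on $f_k$ with item sizes $y_{jk}$. As budgets use zero and a geometric sequence with factor $1+\epsilon$, running from the smallest positive size until it exceeds the total size. If a returned set violates (14), report that constraint. Otherwise accept the point.

Suppose the point is accepted, and put $\kappa=(1+\epsilon)\alpha$. For any $k$ and $S$, some budget lies between $y_k(S)$ and $(1+\epsilon)y_k(S)$. The set $S'$ returned for it gives

$$
p_kf_k(S)\le\alpha p_kf_k(S')\le\alpha(u_k+y_k(S'))\le\kappa(u_k+y_k(S)).
$$

So $\kappa$ times the point is dual feasible, and $\pi^{\rm LP}\le\kappa\omega$.

Run the ellipsoid method [11] with this routine. If it accepts no point, it produces polynomially many constraints that are jointly infeasible. By duality, (12) restricted to the corresponding columns then has value greater than $\omega$.

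Let $f_{\max}$ be the value of $f$ on all remaining services; we may assume $f_{\max}>0$. By (13) and monotonicity, $f_{\max}/n\le\pi^{\rm LP}\le f_{\max}$. Start with $\omega=f_{\max}$ and divide by $1+\epsilon$ until a run accepts no point. This happens at the latest when $\omega$ first falls below $\pi^{\rm LP}/\kappa$. Solving the restricted program gives the required solution. $\square$

### 4.2 The independent rounding algorithm

Algorithm IR is shown in Figure 1.

---

List all feasible sets with fewer than $P$ services.

**For each** $b$ from Lemma 1 and each choice of the sets $G_i$ that is not skipped:

1. Compute a solution $(\xi,z)$ of (12) by Theorem 3.
2. Put each remaining service $j$ into $R$ independently with probability $(1-\epsilon)z_j$.
3. **If** $\bar r_i(R)\le1$ for all $i$, **then** add $R$ to the list.

**Return** the listed set with the largest value of $\pi$.

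---

Figure 1: Approximation algorithm IR.

**Theorem 4** *If $\Gamma<\infty$ and the deterministic problem has ratio $\alpha$, then for fixed $m$ and $\epsilon$ algorithm IR has ratio $\alpha\Gamma/(1-5\epsilon)$.*

**Proof** There are polynomially many guesses, and all listed sets are feasible. Consider the correct guesses.

For scenario $k$, draw a random set that equals $S$ with probability $(1-\epsilon)\xi_{kS}$, and is empty with the remaining probability. It contains $j$ with probability at most $(1-\epsilon)z_j$. By (3) and monotonicity,

$$
E[f_k(R)]\ge\frac{1-\epsilon}{\Gamma}\sum_Sf_k(S)\,\xi_{kS}.
$$

Theorem 3 therefore gives $E[f(R)]\ge(1-3\epsilon)\pi^{\rm LP}/(\alpha\Gamma)$.

It remains to bound the contribution of rejected sets. The load $Y_i=\bar r_i(R)$ has mean at most $1-\epsilon$ and variance at most $1/P$. If $Y_i>1$, then $Y_i-E[Y_i]\ge\epsilon Y_i$, and so $Y_i\le(Y_i-E[Y_i])^2/\epsilon^2$. By (13),

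$$
E\big[f(R)\,\mathbf 1_{R\text{ rejected}}\big]\le\pi^{\rm LP}\sum_iE\big[Y_i\mathbf 1_{Y_i>1}\big]\le\frac{m\,\pi^{\rm LP}}{\epsilon^2P}\le\frac{\epsilon\,\pi^{\rm LP}}{\alpha\Gamma}.
$$

The expected value returned is thus at least $(1-4\epsilon)\pi^{\rm LP}/(\alpha\Gamma)\ge(1-5\epsilon)\pi^{\rm OPT}/(\alpha\Gamma)$. $\square$

Theorems 1, 2 and 4 together give the main result.

**Corollary 1** *Suppose the deterministic problem of $\mathcal V$ has a polynomial approximation scheme, and fix $m\ge1$. Then every ratio above $\Gamma(\mathcal V)$ is attained for $\mathrm{SP}(\mathcal V)$ by a randomized algorithm, and every ratio $1\le\rho<\Gamma(\mathcal V)$ is NP-hard. This applies to every single recourse structure and to $\mathcal P_d$ for every fixed $d$.*

## 5 The value of the bound

### 5.1 When the bound is constant

Fix one structure. Call a set $I$ of rows of (1) *profitable* if $v(\mathbf 1_I)>0$, where $\mathbf 1_I$ is the right-hand side that is one on $I$ and zero elsewhere. A *core* is a minimal profitable set.

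**Theorem 5** *Let $\mathcal V$ be one structure whose demand vectors include the unit vectors. Then $\Gamma=1$ if and only if $v(c,\cdot)$ is affine for every $c$. Moreover, $\Gamma<\infty$ if and only if every core contains at most one demand row.*

**Proof** An affine function has the same expectation under $X$ and $\tilde X$. Conversely, let $\Gamma=1$ and fix a rational $c$. Take $2h$ copies of each unit vector, and let $X$ select a uniform half of the copies of each. Total demand is then $(h,\dots,h)$. Under $\tilde X$ it has the same mean, and takes each corner of the cube with sides $[0,2h]$ with positive probability.

Take an affine majorant of $v(c,\cdot)$ that is tight at the center of the cube. By (3) it is tight at all corners, and by concavity on the whole cube. Letting $h$ grow shows that $v(c,\cdot)$ is affine. Continuity extends this to all $c$.

Suppose a core has $L\ge2$ demand rows. Let $c$ indicate its resources, and let $t_1,\dots,t_L$ be the unit vectors of its demand rows. On $\{0,1\}^L$ the function $g$ is positive only at the all-ones vector. Let $X$ be that vector with probability $\eta$, and zero otherwise. Then $E[g(X)]/E[g(\tilde X)]=\eta^{1-L}$, so $\Gamma=\infty$.

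Finally, suppose no core has two demand rows. For a right-hand side $y=(c,D)$ put

$$
\hat v(y)=\sum_{I\text{ core}}\ \min_{i\in I}y_i.
$$

Since $v(y)\ge v(\mathbf 1_I)\min_{i\in I}y_i$ for each core, $v\ge\kappa_1\hat v$ for a constant $\kappa_1>0$. The set $\{i:y_i>\hat v(y)\}$ contains no core. Setting all other coordinates of $y$ to zero therefore makes $v$ zero, and the Lipschitz property gives $v\le\kappa_2\hat v$ for a constant $\kappa_2$.

For fixed $c$, each term of $\hat v$ is constant or has the form $\min\{c',D_i\}$ with $c'\le\infty$. It is a monotone submodular function of the selected services, so its correlation gap is at most $e/(e-1)$ [1, 4]. Hence $\Gamma\le e\kappa_2/((e-1)\kappa_1)$. $\square$

Unless NP = RP, these two conditions characterize the structures with a randomized approximation scheme and those with a constant ratio. For instance, if the only product needs two subservices, then $v=\min\{D_1,D_2\}$ and every constant ratio is NP-hard. This does not transfer to the densest $k$-subgraph problem, because here many services may supply the same row.

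If in addition $A=0$, the threshold has a closed form. It is the least $\Gamma\ge1$ with

$$
v(D)\le\Gamma\sum_iv(e_i)D_i\quad\text{for all }D\ge0.
$$

Indeed, the sum is linear in $D$ and is at most $v(D)$ by superadditivity, so this inequality implies (3). Conversely, for integral $D$ take $D_i$ copies of $e_i$, and select all of them together with probability $\eta$. Then $E[g(X)]=\eta v(D)$ and $E[g(\tilde X)]=\eta\sum_iv(e_i)D_i+O(\eta^2)$. Let $\eta\to0$, and use homogeneity and continuity.

For example, suppose two subservices earn 1 each when sold separately and $2+\beta$ as a bundle, with rational $\beta\ge0$. The threshold is exactly $1+\beta/2$.

### 5.2 Many resources

For SSRP the second stage is $\int_0^\infty\min\{c,\sum_{j\in S:q_j>t}\delta_j\}\,dt$, which is submodular in $S$. Algorithm IR therefore attains every ratio above $e/(e-1)$. This special case also follows from Lemma 1 and Sviridenko's algorithm [19]. As resources are added, the threshold grows without bound.

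**Theorem 6** *As $d\to\infty$, $\Gamma(\mathcal P_d)=(1+o(1))\ln d/\ln\ln d$. For every $\epsilon\in(0,1)$ and every sufficiently large fixed $d$, the $d$-resource service-provision problem has a randomized algorithm with ratio $(1+\epsilon)\ln d/\ln\ln d$, and the ratio $(1-\epsilon)\ln d/\ln\ln d$ is NP-hard.*

**Proof** The upper bound is a randomized rounding argument [16]. In a pattern, give each index $a$ its own variable, with profit $q_a$ and consumption vector $A_a$. Omit indices with $\mu_a=0$. Let $x(X)$ be an optimal second stage and put $\bar x_a=E[x_a(X)\mid X_a=1]$. Then $\bar x_a$ is within the demand of $a$, and

$$
A_a\bar x_a\le c,\qquad\sum_a\mu_aA_a\bar x_a\le c,\qquad\sum_a\mu_aq_a\bar x_a=E[g(X)].
$$

Consider the vector $(\tilde X_a\bar x_a)_a$. It puts no load on resources of capacity zero. Its relative load on any other resource is a sum of independent variables in $[0,1]$ with total mean at most one.

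Condition on $\tilde X_a=1$. By Chernoff's bound, for $t\ge1$ all relative loads are at most $1+t$ with probability at least $1-d(e/t)^t$. On that event, division by $1+t$ makes the vector feasible. Summing over $a$,

$$
E[g(\tilde X)]\ge\frac{1-d(e/t)^t}{1+t}\,E[g(X)].
$$

For $t=(1+\epsilon')\ln d/\ln\ln d$ with any fixed $\epsilon'>0$, the term $d(e/t)^t$ tends to zero. This bounds $\Gamma(\mathcal P_d)$, and Corollary 1 gives the algorithm.

For the lower bound take $h^5$ groups of $h$ variables, each with unit profit and unit demand. Thus $L=h^6$. A *transversal* contains one variable from each group. Put $h'=\lceil h+h^{2/3}\rceil$, and call a set *scattered* if it has at most $h'$ variables, all from different groups.

There are at most $h^{6h'}$ nonempty scattered sets. A uniform transversal contains a given one with probability at least $h^{-h'}$. By the union bound there are $d'=\lceil7h'h^{h'}\ln h\rceil$ transversals such that every scattered set lies in one of them. Make each a resource of capacity one, consumed at unit rate by its members.

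Let $X$ select a uniform group. Each resource meets that group once, so $g(X)=h$. A scattered set, in contrast, has value at most one.

The set selected by $\tilde X$ has expected size $h$. It contains two variables of one group with probability at most $h^{-3}$. Its size exceeds $h'$ with probability at most $\exp(-h^{1/3}/3)$. Its value never exceeds its size, so the Cauchy–Schwarz inequality gives

$$
E[g(\tilde X)]\le1+\sqrt{(h^2+h)\big(h^{-3}+e^{-h^{1/3}/3}\big)}=1+o(1).
$$

Apply the construction of Theorem 1(b) to this pattern. Giving each service its own copy of its variable does not change the objective. The result is a service-provision problem with $d'+h^6=h^{(1+o(1))h}$ resources in all. The largest $h$ for which this number is at most $d$ is $(1+o(1))\ln d/\ln\ln d$. This proves the lower bound on $\Gamma(\mathcal P_d)$ and the hardness. $\square$

### 5.3 Discrete second stages

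The result extends to discrete second stages of fixed size in which an activity is either enabled or not. Fix a nondecreasing function $\Phi:2^{\{1,\dots,\ell\}}\to\mathbb Q_+$, not identically zero, giving the profit from a set of enabled activities. In each scenario each service enables at most one activity. The problem is to choose $N$ services that maximize the expected value of $\Phi$.

**Corollary 2** *The threshold of this problem, in the sense of Corollary 1, is $\sup_Y E[\Phi(Y)]/E[\Phi(\hat Y)]$. Here $Y$ ranges over random sets of activities with $E[\Phi(Y)]>0$, and $\hat Y$ contains each $i$ independently with probability $1-e^{-\Pr(i\in Y)}$.*

**Proof** Use zero and the unit vectors as demands in the structure

$$
v(c,D)=\max\Big\{\sum_I\Phi(I)x_I:\ \sum_Ix_I\le c,\ \sum_{I\ni i}x_I\le D_i\text{ for all }i,\ x\ge0\Big\}.
$$

For integral $D$, $v(1,D)$ is the value of $\Phi$ on the support of $D$. Installation does not use the first resource, so its capacity stays one in the proofs of Theorems 1 and 4. They therefore apply with $\Gamma$ computed over patterns with $c=1$.

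In such a pattern let $Y$ be the set enabled by $X$. The vector $\tilde X$ enables the activities independently, activity $i$ with probability

$$
1-\prod_{a:t_a=e_i}(1-\mu_a)\ge1-e^{-\Pr(i\in Y)}.
$$

So $\Gamma$ is at most the supremum. Conversely, given $Y$, take $h$ copies of each $e_i$, and let $X$ select a uniform copy whenever $i\in Y$. The displayed inequality tends to an equality as $h\to\infty$. $\square$

For example, let $\Phi$ be the matching number of a set of edges in a large complete graph of even order, and let $Y$ be a uniform perfect matching. A random graph with average degree one has asymptotic matching number $0.544\ldots$ times half its order [13]. The ratio $1.83$ is therefore NP-hard for this second stage.

## 6 Conclusions

For the two-stage problems studied here, the cost of uncertainty is a property of the second stage alone. When the deterministic problem has an approximation scheme, the threshold of the stochastic problem equals the correlation gap, and independent rounding of (12) approaches it.

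Two restrictions remain. The algorithm needs a fixed number of installation constraints, so it does not cover networks with arbitrarily many nodes. The lower bound uses storage resources, so a particular structure may have a smaller threshold if these are forbidden. Theorem 6 counts them among its $d$ resources and is not affected by this.
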